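# Estimation and Assortment Optimization under the Multinomial Logit Model with Product Synergies on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the synergistic multinomial logit model, a product's weight rises additively when its neighbours in a graph are offered. The log-likelihood is not concave, and assortment optimization is NP-hard. We address both obstacles on arbitrary graphs. Suppose the data come from the model, and no-purchases are recorded and have probability at least $1/K$. Then, with high probability, every stationary point of the likelihood predicts choices at the minimax rate, up to a factor of $K^2$ and logarithms. For non-negative profits, we give an $O(\min\{d^2,m^{2/3},n\})$-approximation on graphs with $n$ vertices, $m$ edges and degeneracy $d$, and an approximation scheme on planar graphs. None of the three exponents can be lowered unless P = NP.

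*Keywords:* Assortment optimization, synergy, maximum likelihood, approximation algorithms

## 1. Introduction

A retailer who adopts a choice model must fit it to sales records and then use it to select an assortment. Both tasks are easy under the multinomial logit model (MNL), but MNL cannot express that one product makes another more appealing. Lo and Topaloglu [14] added this effect by letting a product's weight increase when its neighbours in a synergy graph are offered. They computed optimal assortments when the graph has low treewidth.

Two obstacles remained. First, the log-likelihood is not concave. Lo and Topaloglu observed that maximum likelihood would have to settle for local optima, and they left estimation open. Second, the assortment problem is NP-hard, and their algorithms are not efficient on graphs of large treewidth. We show that local optima suffice for estimation when no-purchases are not too rare. For non-negative profits, we determine how well the assortment problem can be approximated.

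**Our Contributions:** Our main result concerns the likelihood. The model has $q=n+2m$ parameters. Suppose that we record $T$ choices from the model, including no-purchases, and that each offered assortment has no-purchase probability at least $1/K$. With high probability, *every* stationary point has average squared Hellinger error $O(K^2q\log(2qKT)/T)$ on the offered assortments. No estimator can guarantee better than order $q/T$.

The graph is arbitrary, the assortments may be chosen adaptively, and the parameters need not be identifiable. We use no penalty and no special starting point. The bound extends to customers who do not follow the model, with an extra term for the misfit.

Our second result concerns optimization with non-negative profits. We obtain the ratio $O(\min\{d^2,m^{2/3},n\})$, where $d$ is the degeneracy of the graph, and show that each exponent is optimal unless P = NP. The ratio is constant if each product is influenced by a bounded number of others. We give a polynomial-time approximation scheme (PTAS) for graphs that exclude a fixed minor. We also show that the sales-based linear program of [14] has a bounded gap on a family of graphs exactly when the family has bounded degeneracy.

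**Literature Review:** The model of [14] grew out of the welfare-based choice models of [9]. If context effects are added to utilities rather than to weights, then the unrestricted log-likelihood is concave, and [22] bounded the error of its maximizer. Sums of weights also appear in the general attraction model [10] and in team comparisons [13]. The iterative method of [13] is in general guaranteed only to approach stationary points.

Statistical guarantees for all stationary points are known in other settings [15, 18], under curvature or non-degeneracy conditions on the design. We need neither. Our proof uses the device of mixing a candidate distribution with the true one, which [23] applied to global maximizers. Our treatment of misfit follows the robust Hellinger arguments in [4]. The new step is that a directional derivative of this non-concave likelihood already has the form that these arguments require.

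The closest work on optimization is [12], which studied a multi-purchase logit model. It gave exact linear programs for series-parallel graphs, building on [19], and proved hardness within $n^{1-\epsilon}$ for general bundles. The same hardness is known for ranking-based models [2]. These results do not give the dependence on $d$ or $m$. Our reduction, like that of [14], starts from independent set, but it squares the gap. Our PTAS uses the deletion technique of [3, 7, 8].

**Organization:** Section 2 defines the model. Section 3 studies the likelihood, Section 4 the assortment problem, and Section 5 the linear program. Section 6 gives extensions, and Section 7 concludes. Longer proofs are in the appendices.

## 2. General Model

### 2.1. The Model

The products are the vertices of a graph $G=(V,E)$, with $n=|V|$ and $m=|E|\ge1$. Product $i$ has profit $r_i$ and base weight $u_i\ge0$. Each edge $ij$ carries two synergy weights $v_i^j,v_j^i\ge0$. We collect all weights in $\theta\in\mathbb R_+^q$, where $q=n+2m$. Zero weights are allowed, so a retailer who does not know the graph can use the complete graph.

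In an assortment $S\subseteq V$, product $i\in S$ has weight
$$w_i(S;\theta)=u_i+\sum_{j\in S:\ ij\in E}v_i^j .$$
Other products have weight zero, and the no-purchase option has weight $w_0=1$. A coordinate of $\theta$ is *active* in $S$ if it appears in one of these sums. The total weight, choice probabilities and expected profit are
$$D(S;\theta)=\sum_{i=0}^n w_i(S;\theta),\qquad P_i(S;\theta)=\frac{w_i(S;\theta)}{D(S;\theta)},\qquad \Pi(S)=\sum_{i\in S}r_iP_i(S;\theta).$$
Let $\Pi^*=\max_S\Pi(S)$. A $\beta$-approximation finds $S$ with $\Pi(S)\ge\Pi^*/\beta$.

The *degeneracy* $d$ of $G$ is the largest minimum degree of a subgraph. Repeatedly removing a vertex of minimum degree orients the edges so that all out-degrees are at most $d$.

### 2.2. The Estimation Problem

Customer $t=1,\dots,T$ sees an assortment $S_t$, which may depend on the past, and chooses $i_t\in S_t\cup\{0\}$. Let $Q_t$ be the distribution of $i_t$ given $S_t$ and the past. The log-likelihood is
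$$L(\theta)=\sum_{t=1}^T\big(\log w_{i_t}(S_t;\theta)-\log D(S_t;\theta)\big).$$
A point $\theta\ge0$ is *stationary* if $L(\theta)$ is finite and $\langle\nabla L(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\ge0$. Every local maximum with finite likelihood is stationary.

Let $H^2(P,P')=\sum_i(\sqrt{P_i}-\sqrt{P'_i})^2$ be the squared Hellinger distance, which is at most 2. Given a fixed reference vector $\theta^*$, define
$$\mathrm{Err}(\theta)=\sum_{t=1}^TH^2\big(P(S_t;\theta),P(S_t;\theta^*)\big),\qquad \mathrm{Mis}=\sum_{t=1}^TH^2\big(Q_t,P(S_t;\theta^*)\big).$$
If the data come from $\theta^*$, then $\mathrm{Mis}=0$.

## 3. Local Maxima of the Likelihood

We differentiate the likelihood in the direction of $\theta^*$. The weights are affine in $\theta$, so
$$\langle\nabla L(\theta),\theta^*-\theta\rangle=\sum_{t=1}^TZ_t(\theta),\qquad Z_t(\theta)=\frac{w_{i_t}(S_t;\theta^*)}{w_{i_t}(S_t;\theta)}-\frac{D(S_t;\theta^*)}{D(S_t;\theta)}.\tag{1}$$
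For one customer, write $P$ and $P^*$ for the choice probabilities under $\theta$ and $\theta^*$. Let $\rho=D(S_t;\theta^*)/D(S_t;\theta)$.

**Claim 1.** *If $\theta>0$ and $i_t$ has distribution $P^*$, then $\mathbb E[Z_t(\theta)]=\rho\sum_{i\in S_t\cup\{0\}}(P_i^*-P_i)^2/P_i$.*

*Proof.* We have $Z_t=\rho(P^*_{i_t}/P_{i_t}-1)$, and $\sum_i(P_i^*)^2/P_i-1=\sum_i(P_i^*-P_i)^2/P_i$. □

Thus the expected log-likelihood increases towards $\theta^*$ from every positive point that predicts incorrectly, however distant that point is. For a finite sample, we must control the noise over the whole orthant, where $Z_t$ is unbounded and $\rho$ can be arbitrarily small. The no-purchase option supplies the control when $\rho$ is small.

**Theorem 2.** *Fix any graph, $\theta^*\ge0$ and $\delta\in(0,1)$. Suppose that $D(S_t;\theta^*)\le K$ for all $t$. With probability at least $1-\delta$, every $\theta\ge0$ with finite likelihood satisfies*
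$$\mathrm{Err}(\theta)\le192K^2\Big(q\log(4qKT^2)+\log\frac1\delta+2+5\,\mathrm{Mis}\Big)+96K\,\langle\nabla L(\theta),\theta^*-\theta\rangle .$$
*At every stationary point, the last term can be dropped.*

The assumption says that the no-purchase probability under $\theta^*$ is at least $1/K$ on the offered assortments. It places no restriction on $\theta$. For example, if at least half of the visitors to each assortment leave without buying, then we may take $K=2$. For constant $K$, the bound is optimal up to the logarithm.

**Claim 3.** *For every graph and $T\ge q$, there are assortments $S_1,\dots,S_T$ such that every estimator has expected error $\Omega(q)$ on data from some $\theta^*$ with $\max_tD(S_t;\theta^*)\le4$.*

Theorem 2 also covers approximately stationary points, which local search finds efficiently.

**Corollary 4.** *Given $K$ as in Theorem 2, a first-order method finds $\theta$ with $\langle\nabla L(\theta),\theta^*-\theta\rangle\le2$ in a number of operations polynomial in $q$, $K$ and $T$.*

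To predict outside the offered assortments, the data must identify the parameters. For $\kappa\ge1$, call a family $\mathcal S$ of assortments *$\kappa$-identifying* if, for all $\theta$ and $\theta'$,
$$\|\theta-\theta'\|_1\le\kappa\max_{S\in\mathcal S,\ i\in S}|w_i(S;\theta)-w_i(S;\theta')|.$$
The singletons together with the edges form such a family, with $\kappa=2q$.

**Corollary 5.** *Suppose the data come from $\theta^*$ and consist of $N$ customers for each member of a $\kappa$-identifying family, on which $D(S;\theta^*)\le K$.*

1. *Let $\epsilon\in(0,1)$ and $N\ge C\kappa^2K^6\epsilon^{-2}\big(q\log(4qKT^2)+\log(1/\delta)\big)$, for an absolute constant $C$. With probability at least $1-\delta$, every stationary point and the output of Corollary 4 satisfy $\|\theta-\theta^*\|_1\le\epsilon$. If profits lie in $[0,1]$, then a $\beta$-approximate assortment for such a $\theta$ earns at least $\Pi^*/\beta-2\epsilon$ under $\theta^*$.*
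2. *If the base weights of $\theta^*$ are positive, then with probability tending to one as $N\to\infty$, there is exactly one stationary point, and it is the global maximum.*

Proofs for this section are in Appendix A.

## 4. Near-Optimal Assortments on General Graphs

In this section and the next, all profits are non-negative. The exact algorithms of [14] do not need this assumption, but our approximation guarantees do.

### 4.1. Algorithms

We use the result of [14] that the problem is solvable in polynomial time on graphs of bounded treewidth. The required tree decomposition can be found by [6]. Call a random set $U\subseteq V$ a *$\pi$-cover* if it contains each vertex, and both ends of each edge, with probability at least $\pi$.

**Lemma 6.** *If $U$ is a $\pi$-cover, then $\mathbb E[\Pi(S\cap U)]\ge\pi\,\Pi(S)$ for every $S$.*

*Proof.* Each term in the numerator of $\Pi(S)$ is non-negative and survives with probability at least $\pi$. The denominator cannot increase. □

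**Lemma 7.** *In polynomial time, we can list the distribution of a $1/(512d^2)$-cover that always induces a forest of stars.*

Optimizing over each of these forests gives the ratio $O(d^2)$. For the other two ratios, we set aside synergies between highly profitable products, because they cannot spoil an approximate solution.

**Theorem 8.** *For non-negative profits, there is a deterministic polynomial-time $O(\min\{d^2,m^{2/3},n\})$-approximation. There is a PTAS on the graphs that exclude any fixed minor, and in particular on planar graphs.*

### 4.2. Matching Hardness

The square of $d$ is necessary. The retailer may have to solve one independent set problem to decide which products to promote, and another to decide which products should promote them. The two losses multiply.

**Theorem 9.** *Let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm has ratio $O(d^{2-\epsilon})$, $O(m^{2/3-\epsilon})$ or $O(n^{1-\epsilon})$ on all graphs, even with profits in $\{0,1\}$. Moreover, there is $c>0$ such that, for every sufficiently large fixed $d$, the ratio $cd^2/\log^4d$ is impossible in polynomial time unless NP $\subseteq$ BPP.*

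We obtain a full classification for families that are closed under topological minors, that is, under taking subgraphs and suppressing vertices of degree two.

**Theorem 10.** *Assume P $\ne$ NP and non-negative profits. Let $\mathcal G$ be closed under topological minors.*

1. *If $\mathcal G$ has bounded treewidth, then the problem on $\mathcal G$ is solvable in polynomial time [14].*
2. *Otherwise, if $\mathcal G$ excludes a minor, then the problem is NP-hard and has a PTAS.*
3. *Otherwise, if $\mathcal G$ omits some graph, then the problem has a constant-factor approximation but no PTAS.*
4. *Otherwise, it has no $O(n^{1-\epsilon})$-approximation for any $\epsilon>0$.*

The algorithms are proved in Appendix B and the hardness results in Appendix C.

## 5. Sales-Based Linear Program for General Graphs

The linear program that [14] gave for paths can be written on any graph. After dividing its variables by the corresponding weights, it becomes
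$$\begin{aligned}
\max\ &\sum_{i\in V}r_is_i\\
\text{s.t. }&s_i=u_iy_i+\sum_{j:\ ij\in E}v_i^jz_{ij},\qquad 0\le y_i\le y_0&&\forall i\in V\\
&\max\{0,\ y_i+y_j-y_0\}\le z_{ij}\le\min\{y_i,y_j\}&&\forall ij\in E\\
&y_0+\sum_{i\in V}s_i=1.
\end{aligned}\tag{2}$$
An assortment $S$ gives the feasible solution $y_0=1/D(S)$, $y_i=y_0\mathbb 1[i\in S]$ and $z_{ij}=y_0\mathbb 1[i,j\in S]$, with value $\Pi(S)$. Conversely, we can round any feasible solution term by term.

**Lemma 11.** *Let $\pi=1/(512d^2)$. Given a feasible solution to Problem (2), we can list in polynomial time the distribution of a random assortment $X$ such that*
$$\pi y_i\le y_0\Pr[i\in X]\le y_i\quad\forall i\in V,\qquad \pi z_{ij}\le y_0\Pr[i,j\in X]\le z_{ij}\quad\forall ij\in E.$$

Let $\mathrm{gap}(G)$ be the supremum of the optimal value of Problem (2) divided by $\Pi^*$, over instances on $G$ with non-negative profits and $\Pi^*>0$.

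**Theorem 12.** *Every graph satisfies $d/64\le\mathrm{gap}(G)\le512d^2$. There are graphs of arbitrarily large degeneracy with $\mathrm{gap}(G)\ge d^2/16$.*

The lower bound $d/64$ holds for each individual graph. Hence the gap is bounded on a family of graphs if and only if the degeneracy is bounded.

## 6. Extensions

We consider other attraction models, limited inventories, and several customer types. Proofs are in Appendix D.

### 6.1. Other Attraction Models

Equation (1) only requires affine weights. Let $w_0(S;\theta),\dots,w_n(S;\theta)$ be any affine functions of $\theta$ whose linear coefficients lie in $[-1,1]$. Let $\Theta\subseteq[-K,K]^q$ be convex.

**Theorem 13.** *Suppose that, for all $\theta\in\Theta$ and all $t$, the weights are non-negative and $1\le D(S_t;\theta)\le K$. Then Theorem 2 holds for $\theta^*,\theta\in\Theta$, with $\log(4qKT^2)$ replaced by $\log(5(n+1)qKT)$ and stationarity taken over $\Theta$.*

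Under these bounds, the theorem covers negative synergies, synergies among larger groups, and the models of [10, 13]. Setting $w_0=0$ covers data in which only sales are recorded.

### 6.2. Limited Inventories

Suppose one customer arrives in each of $\tau$ periods, and all customers follow the same synergistic MNL. A sale uses one unit from each of at most $\ell$ resources, and resource $h$ has integer capacity $c_h\ge1$. A product can be offered only while all its resources remain.

Guarantees for such problems, as in [16], usually assume that removing a product cannot lower the demand for another. Synergy violates this assumption, since a product that sells out stops helping its neighbours.

**Theorem 14.** *For non-negative profits, a polynomial-time randomized policy earns an $\Omega(1/(\ell d^2))$ fraction of the optimal expected profit.*

### 6.3. Several Customer Types

For a mixture of a fixed number of synergistic MNL models, [14] gave a fully polynomial-time approximation scheme (FPTAS) on paths and left trees open. Let $G$ contain the synergies of all types.

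**Theorem 15.** *For non-negative profits and a fixed number of types, there is an FPTAS on graphs of bounded treewidth, a PTAS on graphs that exclude a fixed minor, and an $O(d^2)$-approximation on all graphs.*

## 7. Conclusion

When no-purchases are recorded and reasonably frequent, any local maximum of the likelihood is a nearly optimal estimator of synergistic MNL. With non-negative profits, the fitted model can be optimized within a constant factor whenever the graph has bounded degeneracy.

We have not determined the best power of $K$ in Theorem 2. A factor of $\log^4d$ remains between Theorems 8 and 9. It would also be interesting to know whether Theorem 2 has an analogue for the nested logit model with synergies.

## A. Analysis of the Likelihood

We first analyze one customer. Let $w>0$ and $w^*\ge0$ be weight vectors on the available options, with totals $D\ge1$ and $1\le D^*\le K$. Put $P=w/D$, $P^*=w^*/D^*$ and $\rho=D^*/D$. Define
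$$a=\frac{\rho}{2K}\le\frac12,\qquad \bar P=aP^*+(1-a)P,\qquad \Delta=a(1-a)\sum_i\frac{(P_i-P_i^*)^2}{\bar P_i}.$$

**Lemma A.1.** *Draw $i$ from any distribution $Q$ on the available options, and let $Z=w_i^*/w_i-\rho$. Then:*

1. *$\mathbb E[e^{-Z/(2K)}]\le\exp\big(5H^2(Q,P^*)-\Delta/2\big)$.*
2. *$\Delta\ge\rho H^2(P,P^*)/(4K)$.*
3. *If $w_0=w_0^*=1$ and $\rho\le1/2$, then $\Delta\ge1/(24K^2)$.*

*In particular, if $w_0=w_0^*=1$, then $H^2(P,P^*)\le48K^2\Delta$.*

*Proof.* We have $1+Z/(2K)=\bar P_i/P_i>0$. Since $e^{-x}\le1/(1+x)$ for $x>-1$,
$$e^{-Z/(2K)}\le P_i/\bar P_i=1+\phi_i,\qquad\text{where }\phi_i=a(P_i-P_i^*)/\bar P_i\le1.$$
Substituting $P_i^*=\bar P_i-(1-a)(P_i-P_i^*)$ gives $\sum_iP_i^*\phi_i=-\Delta$. The inequality $aP_i^*\le\bar P_i$ gives $\sum_iP_i^*\phi_i^2\le\Delta/(1-a)\le2\Delta$.

Let $h=H(Q,P^*)$. By Cauchy–Schwarz,
$$\begin{aligned}
\sum_i(Q_i-P_i^*)\phi_i&=\sum_i\big(\sqrt{Q_i}-\sqrt{P_i^*}\big)^2\phi_i+2\sum_i\big(\sqrt{Q_i}-\sqrt{P_i^*}\big)\sqrt{P_i^*}\,\phi_i\\
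&\le h^2+2h\sqrt{2\Delta}\ \le\ 5h^2+\Delta/2.
\end{aligned}$$
Hence $\mathbb E[e^{-Z/(2K)}]\le1+5h^2-\Delta/2$, which proves part 1.

Part 2 follows from $a(1-a)\ge\rho/(4K)$ and $\bar P_i\le(\sqrt{P_i}+\sqrt{P_i^*})^2$.

For part 3, note that $P_0=\rho P_0^*$ and $a\le\rho/2$, so $\bar P_0\le\frac32\rho P_0^*$. Keeping only the no-purchase term of $\Delta$ gives
$$\Delta\ge\frac{\rho}{4K}\cdot\frac{(P_0^*)^2/4}{\frac32\rho P_0^*}=\frac{P_0^*}{24K}\ge\frac1{24K^2}.$$
The last statement follows from part 2 when $\rho>1/2$, and from part 3 and $H^2\le2$ otherwise. □

*Proof of Theorem 2.* Let $\gamma=1/(qT)$ and $\Lambda=3KT$. Consider the grid $\Gamma=\{\gamma,2\gamma,\dots,\lceil\Lambda/\gamma\rceil\gamma\}^q$, which has at most $(4qKT^2)^q$ points. For $\theta'\in\Gamma$, let $\Delta_t(\theta')$ be the value of $\Delta$ for the weights of $\theta'$ and $\theta^*$ in $S_t$.

By part 1 of Lemma A.1, the running product of
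$$\exp\Big(\frac{\Delta_t(\theta')}2-5H^2\big(Q_t,P(S_t;\theta^*)\big)-\frac{Z_t(\theta')}{2K}\Big)$$
is a supermartingale that starts at one. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\theta'\in\Gamma$ satisfies
$$\frac12\sum_t\Delta_t(\theta')\le q\log(4qKT^2)+\log\frac1\delta+5\,\mathrm{Mis}+\frac1{2K}\sum_tZ_t(\theta').\tag{A.1}$$

Assume this event, and take any $\theta\ge0$ with finite likelihood. Obtain $\theta'\in\Gamma$ by capping each coordinate at $\Lambda$ and rounding up to a positive multiple of $\gamma$. Fix $t$, and use primes for quantities under $\theta'$.

First we compare the derivatives. We have $w'_i\ge\min\{w_i,\Lambda\}$ and $D'\le D+q\gamma$. Since $D,D'\ge1$, it follows that $Z_t(\theta')\le Z_t(\theta)+K/\Lambda+Kq\gamma$. Summing and using (1),
$$\sum_tZ_t(\theta')\le\langle\nabla L(\theta),\theta^*-\theta\rangle+2K.\tag{A.2}$$

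Next we compare the errors. We claim that
$$H^2(P,P^*)\le96K^2\Delta_t(\theta')+4/T.\tag{A.3}$$
If a capped coordinate is active in $S_t$, then $D'\ge\Lambda$ and $\rho'\le1/3$. Part 3 of Lemma A.1 then gives (A.3). Otherwise $w\le w'$ and $D'-D\le1/T$, so $H^2(P,P')\le\|P-P'\|_1\le2/T$. In this case, (A.3) follows from $H^2(P,P^*)\le2H^2(P',P^*)+2H^2(P,P')$ and the last statement of the lemma.

Summing (A.3) over $t$, and substituting (A.1) and (A.2), proves the theorem. □

*Proof of Claim 3.* Let $s=\max\{n,m\}\ge q/3$, $N=\lfloor T/s\rfloor$ and $\epsilon=N^{-1/2}$. If $n\ge m$, offer each singleton $N$ times, with no synergy and $u_i\in\{1,1+\epsilon\}$. Otherwise, offer each edge $N$ times, with all $u_i=1$, one synergy weight per edge in $\{0,\epsilon\}$, and the other equal to zero. Offer nothing to any remaining customers.

Choose the $s$ unknown weights independently and uniformly. Each affects exactly one offered assortment, where its two values give distributions at squared Hellinger distance $\Theta(1/N)$. Any test between them from $N$ samples errs with probability bounded away from zero. By the triangle inequality, each assortment therefore contributes $\Omega(1)$ to the expected error. □

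*Proof of Corollary 4.* We work in the box $B=[\gamma,K]^q$, with $\gamma=1/(qT)$. On this box, $-T\log((1+qK)/\gamma)\le L\le0$. Along any segment of $B$, parametrized by $[0,1]$, the second derivative of $L$ has absolute value at most $b=2T(qK/\gamma)^2$.

At the current point $\theta$, choose a corner $\theta'$ that maximizes $\langle\nabla L(\theta),\theta'-\theta\rangle$. Stop if this value is at most one. Otherwise, move to $\theta+(\theta'-\theta)/b$. Each move increases $L$ by at least $1/(2b)$, so the method stops after polynomially many moves.

Let $\theta^\circ$ be the projection of $\theta^*$ onto $B$. Coordinates that are never active have zero derivative. Each other coordinate has $0\le\theta^\circ_k-\theta^*_k\le\gamma$ and $\partial_kL\ge-T$. At termination, therefore, $\langle\nabla L(\theta),\theta^*-\theta\rangle\le1+Tq\gamma=2$. □

*Proof of Corollary 5.* For a suitable $C$, Theorem 2 gives $H(P,P^*)\le\epsilon/(4\kappa K^2)$ on each assortment in the family. Thus $\|P-P^*\|_1\le\epsilon/(2\kappa K^2)$ and $P_0\ge1/(2K)$. Since $w_i=P_i/P_0$,
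$$|w_i-w_i^*|\le2K|P_i-P_i^*|+2K^2|P_0-P_0^*|\le\epsilon/\kappa.$$
This proves $\|\theta-\theta^*\|_1\le\epsilon$. For any assortment $S$, the profits under the two vectors satisfy
$$\Pi_\theta(S)-\Pi_{\theta^*}(S)=\frac{\sum_{i\in S}\big(r_i-\Pi_\theta(S)\big)\big(w_i(S;\theta)-w_i(S;\theta^*)\big)}{D(S;\theta^*)}.$$
They differ by at most $\epsilon$, which completes part 1.

For part 2, the Hessian of $L/N$ is continuous in the empirical choice frequencies and in $\theta$ near $\theta^*$. At the true values, it is minus the Fisher information. That matrix is non-singular, because $w_i=P_i/P_0$ and identifiability make $\theta$ a smooth function of the choice probabilities.

Hence, with probability tending to one, $L$ is strictly concave on a fixed ball around $\theta^*$. By part 1, this ball contains all stationary points, so there is at most one. With probability tending to one, each assortment also records a no-purchase. Then $L\to-\infty$ as $\|\theta\|\to\infty$, so a global maximum exists and is stationary. □

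## B. Approximation Algorithms

*Proof of Lemma 7.* Orient $G$ with out-degrees at most $d$. Let $p\in(1/(16d),1/(8d)]$ be a power of two. Label each vertex a *centre* with probability $p$ and a *leaf* with probability $p$, and leave it unlabelled otherwise. We only need the labels to be 3-wise independent. A random polynomial of degree at most two over a field of characteristic two and size $O(n)$ provides them, with $O(n^3)$ outcomes.

Put a centre in $U$ if it has no labelled out-neighbour. Put a leaf in $U$ if it has exactly one labelled out-neighbour and that neighbour is a centre. Every edge inside $U$ goes from a leaf to a centre, and each leaf has at most one such edge. Hence $U$ induces a forest of stars.

Consider an edge from $j$ to $i$. With probability $p^2$, $j$ is a leaf and $i$ is a centre. Given this event, their at most $2d$ other out-neighbours are all unlabelled with probability at least $1-4dp\ge1/2$. The edge is therefore covered with probability at least $p^2/2\ge1/(512d^2)$. Similarly, each vertex is covered with probability at least $p/2$. □

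*Proof of Theorem 8.* Solve the problem exactly on every forest from Lemma 7, and return the best assortment. By Lemma 6, this is a $512d^2$-approximation.

For the other ratios, assume $\Pi^*>0$. Let $S^*$ be optimal and $A=\{i:r_i\ge\Pi^*/2\}$. There are at most $n$ candidates for $A$, and we try them all. Form a second instance by setting profits outside $A$ to zero and deleting edges inside $A$. Denote its profit function by $\Pi'$.

Adding weight to products in $A$ averages the current expected profit with profits of at least $\Pi^*/2$. Hence
$$\Pi(S)\ge\min\{\Pi'(S),\Pi^*/2\}\quad\forall S,\qquad \Pi(A)\ge\min\{\Pi(S^*\cap A),\Pi^*/2\}.\tag{B.1}$$
Products outside $A$ contribute at most $\Pi^*/2$ to $\Pi(S^*)$. Every other term in its numerator appears in the numerator of $\Pi'(S^*)$ or of $\Pi(S^*\cap A)$, and both have denominator at most $D(S^*)$. Thus
$$\Pi'(S^*)+\Pi(S^*\cap A)\ge\Pi^*/2.$$
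Either $\Pi(A)\ge\Pi^*/4$, or the second instance has optimum at least $\Pi^*/4$. By (B.1), it suffices to approximate the second instance.

Each non-zero term in its numerator involves at most one product outside $A$. For any partition of $V\setminus A$ into one or more groups $B_h$, which may be empty, we get
$$\max_S\Pi'(S)\le\sum_h\ \max_{S\subseteq A\cup B_h}\Pi'(S).\tag{B.2}$$
Since $A$ is now independent, a singleton group gives a forest, which we solve exactly. Using only singletons yields the ratio $O(n)$.

Alternatively, put the products outside $A$ with degree at most $m^{1/3}$ in one group, and use singletons for the at most $2m^{2/3}$ others. The first group gives a graph of degeneracy at most $m^{1/3}$, which we solve within a factor $O(m^{2/3})$. By (B.2), the best assortment found has ratio $O(m^{2/3})$.

For the PTAS, we use the following result of [7, 8]. Fix an excluded minor and an integer $k$. In polynomial time, the vertices can be partitioned into $k$ parts so that deleting any one part leaves treewidth bounded in terms of $k$ and the minor. Deleting a random part gives a $(1-2/k)$-cover. We take $k=\lceil2/\epsilon\rceil$, solve the $k$ subproblems exactly, and apply Lemma 6. □

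*Proof of Lemma 11.* The constraints force $y_0>0$. Draw $U$ from Lemma 7, and independently draw $\xi$ uniformly from $[0,y_0]$. Include a centre or an isolated vertex $i$ of the forest in $X$ if $\xi\in[0,y_i]$. Include a leaf $j$ attached to $i$ if
$$\xi\in[y_i-z_{ij},\ y_i-z_{ij}+y_j].$$
By the constraints, this interval lies in $[0,y_0]$ and overlaps $[0,y_i]$ in length $z_{ij}$. The forest is induced, so it contains every edge with both ends in $U$. Therefore $y_0\Pr[i\in X]=y_i\Pr[i\in U]$ and $y_0\Pr[i,j\in X]=z_{ij}\Pr[i,j\in U]$. Each outcome of $U$ gives $O(n)$ different assortments. □

## C. Hard Instances

All our instances have *targets* with profit one and *decoys* with profit zero. A *reward* is a weight $\eta$ on a target, either as a base weight or as synergy from a decoy. A *conflict* is an edge that adds weight $M$ to a decoy at one of its ends. All other weights are zero. We take $M\ge2$ to be at least the total number of rewards, and set $\eta=1/M^2$.

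Let $F(S)$ count the rewards active in $S$. Then
$$\Pi(S)=\frac{\eta F(S)}{1+\eta F(S)}\ \text{ if $S$ has no conflict},\qquad \Pi(S)\le\eta\ \text{ otherwise},\tag{C.1}$$
and $\eta F(S)\le1/M$. We write $\alpha(J)$ for the independence number of a graph $J$.

*Proof of Theorem 9.* Let $J$ have $g$ vertices and maximum degree $k$. Create a target $a$ for each $a\in V(J)$ and a decoy $(a,b)$ for each $a,b\in V(J)$. Add the following edges:

- a reward edge between $(a,b)$ and $a$;
- a conflict between $(a,b)$ and $(a,b')$ whenever $bb'\in E(J)$;
- a conflict between $(a,b)$ and $a'$ whenever $aa'\in E(J)$.

The targets are pairwise non-adjacent, and each decoy has degree at most $2k+1$. Thus $d\le2k+1\le2g$, $n=O(g^2)$ and $m=O(g^3)$.

If $I$ is independent in $J$, then $I\cup(I\times I)$ has no conflict and has $|I|^2$ rewards. By (C.1), $\Pi^*\ge\eta\,\alpha(J)^2/2$.

Conversely, suppose $S$ has no conflict. The targets that receive a reward form an independent set of $J$. For each such target $a$, the set $\{b:(a,b)\in S\}$ is also independent. One of these sets has size at least $\sqrt{F(S)}\ge\sqrt{\Pi(S)/\eta}$. If $S$ has a conflict, then a single vertex meets the last bound.

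A $\beta$-approximation therefore gives a $\sqrt{2\beta}$-approximation for independent set. For every $\epsilon'>0$, approximating independent set within $g^{1-\epsilon'}$ is NP-hard [24]. This proves the first statement.

For every sufficiently large constant $k$, approximating independent set on graphs of maximum degree $k$ within some factor $\Omega(k/\log^2k)$ is NP-hard under randomized reductions [5]. Taking $k=\lfloor(d-1)/2\rfloor$ proves the second statement. □

**Lemma C.1.** *With profits in $\{0,1\}$, the problem is NP-hard on planar graphs of maximum degree three. Unless P = NP, it has no PTAS on graphs of maximum degree three.*

*Proof.* Both statements hold for independent set [11, 1]. Let $J$ have maximum degree at most three and $e\ge1$ edges. Make each vertex a target with base weight $\eta$. Replace each edge $aa'$ by three new targets $b,b',z$ and the arcs
$$b\to a,\qquad b\to b',\qquad b'\to a',\qquad z\to b.$$
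Then replace each arc $s\to t$ by a decoy that rewards $s$ and conflicts with $t$. The resulting graph has maximum degree three, and it is planar if $J$ is.

Let $x$ indicate the offered targets. The best conflict-free choice of decoys gives
$$F=\sum_{a\in V(J)}x_a+\sum_{s\to t}x_s(1-x_t).$$
It is optimal to offer every $z$. Let $J'$ be $J$ with each edge subdivided twice. Then
$$F=e+\sum_{v\in V(J')}x_v-\sum_{vv'\in E(J')}x_vx_{v'}.$$
Removing an end of a selected edge never lowers this expression. Its maximum is therefore $F^*=e+\alpha(J')=2e+\alpha(J)$.

By (C.1), $\Pi^*=\eta F^*/(1+\eta F^*)$, so $\Pi^*$ determines $\alpha(J)$. Furthermore, $\alpha(J)\ge|V(J)|/4$ gives $F^*\le13\alpha(J)$, and $\eta F^*\le1/M$ tends to zero as $J$ grows. A PTAS would thus approximate $\alpha(J)$ within any fixed ratio above one. □

*Proof of Theorem 10.* A minor of maximum degree three is also a topological minor. If $\mathcal G$ has unbounded treewidth, then every planar graph is a minor of a member [21], so $\mathcal G$ contains all planar graphs of maximum degree three. If $\mathcal G$ excludes no minor, then it contains all graphs of maximum degree three. Lemma C.1 gives the hardness in parts 2 and 3.

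If $\mathcal G$ omits some graph, then it excludes a complete graph as a topological minor, so it has bounded degeneracy [17]. Theorem 8 gives the algorithms in parts 2 and 3, and Theorem 9 gives part 4. □

*Proof of Theorem 12.* Apply Lemma 11 to an optimal solution with value LP. Then
$$y_0\,\mathbb E[D(X)]\le1,\qquad y_0\,\mathbb E[D(X)\Pi(X)]\ge\pi\,\mathrm{LP}.$$
Some outcome of $X$ has $\Pi(X)\ge\pi\,\mathrm{LP}$, which proves the upper bound.

For the lower bounds, consider a target–decoy instance with $R$ reward edges and zero base weights. Set $y_i=y_0/2$ for all $i$. Set $z_{ij}=y_0/2$ on reward edges and $z_{ij}=0$ elsewhere. This solution is feasible with $y_0=1/(1+\eta R/2)\ge1/2$, so $\mathrm{LP}\ge\eta R/4$.

Take $J$ complete in the proof of Theorem 9. Then $R=g^2$, $\Pi^*\le\eta$ and $g-1\le d\le2g$, so the gap is at least $d^2/16$.

Now let $G$ be arbitrary. It has a subgraph of minimum degree $d$, say on $g$ vertices. Split these vertices into targets $A$ and decoys $B$ so that at least $dg/4$ edges cross. Independently make each crossing edge a reward or a conflict with equal probability. All other weights are zero.

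Fix $A'\subseteq A$. If decoy $j$ has $k$ edges to $A'$, let $Y_j=k$ when they are all rewards, and $Y_j=0$ otherwise. The variables $Y_j$ are independent and $\mathbb E[2^{Y_j}]\le2$. Hence
$$\Pr\Big[\sum_{j\in B}Y_j\ge g+2\Big]\le2^{|B|-g-2}.$$
By a union bound over $A'$, with probability at least $3/4$, every conflict-free assortment has at most $g+1\le2g$ rewards. With probability at least $1/2$, we also have $R\ge dg/8$. Some instance has both properties, and its gap is at least $(\eta dg/32)/(2g\eta)=d/64$. □

## D. Other Proofs

*Proof of Theorem 13.* Let $\gamma=1/(2(n+1)qT)$. Choose $\Gamma\subseteq\Theta$ so that every point of $\Theta$ is within $\gamma$ of $\Gamma$ in the maximum norm. We need at most $(2K/\gamma+1)^q\le(5(n+1)qKT)^q$ points. With each $\theta'\in\Gamma$, associate the positive weights $w'_i=w_i(S_t;\theta')+q\gamma$ for $i=0,\dots,n$.

Inequality (A.1) holds for these weights, with the new logarithm. If $\theta'$ is within $\gamma$ of $\theta$, then $w\le w'$ and $D'-D\le1/T$, which gives (A.2). Moreover, $D'\le2K$, so $\rho'\ge1/(2K)$. Part 2 of Lemma A.1 gives $H^2(P',P^*)\le8K^2\Delta_t$, and (A.3) follows as before. These three inequalities prove the result. □

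*Proof of Theorem 14.* Add to Problem (2) the constraint $\tau\sum_{i\text{ uses }h}s_i\le c_h$ for each resource $h$. Averaging the solutions induced by any policy, over periods and histories, gives a feasible solution. Hence $\tau$ times the optimal value bounds the expected profit of every policy.

Apply Lemma 11 to an optimal solution, and let $\nu$ be the distribution of $X$. In each period, let $A$ be the set of products that can still be offered. For each $S$ in the support of $\nu$, offer $S\cap A$ with probability
$$y_0\,\nu(S)\,D(S\cap A)/(4\ell).$$
These probabilities sum to at most one, because $y_0\mathbb E[D(X)]\le1$. With the remaining probability, offer nothing.

Given $A$, product $i$ sells with probability $y_0\mathbb E[w_i(X\cap A)]/(4\ell)\le s_i/(4\ell)$. The expected total use of resource $h$ is therefore at most $c_h/(4\ell)$. By Markov's inequality, it runs out with probability at most $1/(4\ell)$.

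In each period, any two given products are thus both in $A$ with probability at least $1/2$. Every term of $w_i$ involves at most two products. By Lemma 11, product $i$ sells with probability at least $\pi s_i/(8\ell)$. Summing the profits over products and periods proves the theorem. □

*Proof of Theorem 15.* We use geometric rounding of objective vectors, as in [20]. Take a rooted binary tree decomposition of bounded width with $O(n)$ nodes. Assign each vertex and each edge to one bag that contains it.

A partial assortment at a node decides all products in the bags of its subtree. Its *vector* lists, for each customer type, the numerator and denominator contributions assigned within that subtree. This vector is non-negative and has fixed dimension.

For each node and each decision on its bag, build a list by combining compatible entries from the children and adding the node's own contributions. Keep one entry in each cell of a geometric grid with ratio $1+\zeta$, where zero has its own cell in each coordinate. The number of cells is polynomial in the input size and $1/\zeta$.

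By induction, every partial assortment at height $h$ is matched by a listed one that agrees with it on the bag and whose vector is within a factor $(1+\zeta)^{h+1}$ in each coordinate. Taking $\zeta$ to be a small constant times $\epsilon/n$ gives the FPTAS.

Lemma 6 applies to each type, and hence to the mixture. Running the FPTAS on the covers from Lemma 7 and from the proof of Theorem 8 gives the other two statements. □
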